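\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\RS}{R_{\Sigma}}
\newcommand{\Gs}{\Gamma_{\mathrm{sat}}}

\begin{document}

\title{The Relaying Gain in Cooperative Over-the-Air Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air federated learning (FL) sums model updates in the wireless channel, and its accuracy is limited by devices in deep fades. Lin, Liu, and Zhang proposed to support these devices with half-duplex amplify-and-forward relays. For one relay and equal aggregation weights, they gave sufficient conditions under which the aggregation error does not exceed that of relay-free channel inversion. In this paper, we remove these conditions and determine the size of the gain. We compare the global optimum of their non-convex transceiver problem with the optimal relay-free design. Under Rayleigh fading with comparable path losses and weights, we find the ratio of the two errors up to a constant factor, uniformly in the number of devices $K$, the number of relays $N$, and the relay power above any fixed level. We also find its exact leading term in the power-limited regime. For one relay whose link to the server has a fixed and sufficiently large signal-to-noise ratio (SNR) $R$, the ratio tends to $(\sqrt R+\sqrt{1+R})/\sqrt2$. For $1\ll N\ll K$ relays with any fixed SNR $R$, it is asymptotic to $\big(2NR/\ln\min\{N,\sqrt{K/N}\}\big)^{1/2}$. Neither expression depends on the device-relay path losses.
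\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} federated learning (FL), an access point (AP) repeatedly forms a weighted sum of model updates computed by mobile devices \cite{fedavg}. Over-the-air computation obtains this sum from simultaneous transmissions \cite{nazer,zhu}. The price is that the received amplitudes must match the aggregation weights, which is difficult for devices with weak channels. Without relays, the best tradeoff between misalignment and noise is known. Cao \emph{et al.} \cite{cao} and Liu \emph{et al.} \cite{liu} showed that a threshold policy minimizes the mean-square error (MSE), and \cite{liu} also studied its scaling under Rayleigh fading.

Relays offer weak devices a second path. Jiang \emph{et al.} \cite{jiang} studied the outage diversity of relay selection. Wang \emph{et al.} \cite{wang} designed a system with many amplify-and-forward (AF) relays and no direct links by alternating optimization. Tang \emph{et al.} \cite{tang} combined the signal of one relay coherently with direct transmissions and evaluated this policy by simulation.

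The closest work is that of Lin, Liu, and Zhang \cite{lin}, whose two-phase protocol uses all direct and relayed paths. Their main theorem \cite[Theorem 4.1]{lin} treats one relay and equal weights. It shows that the optimized MSE is at most that of relay-free channel inversion if the worst device-relay link is at least as strong as the worst direct link and the relay-AP signal-to-noise ratio (SNR) is large enough. The size of the improvement and the benefit of further relays were examined only numerically. To our knowledge, matching upper and lower bounds on the optimized MSE have not been available, even for one relay. Such bounds must cover every relay beamformer, including those adapted to the fading, under power constraints that couple the relays to the devices.

We provide such bounds for the unmodified protocol of \cite{lin}. Our contributions are the following.
\begin{itemize}
\item We remove the hypotheses of \cite[Theorem 4.1]{lin}. For any number of relays and any weights, the protocol is never worse than the \emph{optimal} relay-free design, and it is strictly better for almost all channels. This step is elementary.
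\item Under Rayleigh fading, we determine the exact leading term of the globally optimal MSE in the power-limited regime. It depends on the relays through a single effective SNR, and it is attained either by selecting one relay or by loading all relays in proportion to their SNRs.
\item We determine the order of the gain for all network sizes, including the level at which more relay power stops helping.
\end{itemize}

Section II gives the model, and Section III constructs a transceiver. Section IV states and discusses the main theorem, and Section V concludes. The longer proofs are in the appendices.

\emph{Notations}: We write $(t)_+=\max\{t,0\}$, use $\ind\{\cdot\}$ for an indicator, and use $\|\cdot\|$ for the Euclidean or spectral norm. Limits are taken along sequences of systems, and w.h.p.\ means with probability tending to one. The relation $a\simeq b$ means $a/b\to1$, in probability if the quantities are random, and $a\asymp b$ means $a=O(b)$ and $b=O(a)$. The symbols $O_P$, $o_P$, and $\Theta_P$ denote orders in probability. Implied constants may depend on the constant $\kappa$ below and on fixed accuracy parameters.

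\section{System Model and Problem Formulation}
\subsection{System Model}
We follow \cite{lin}. There are $K$ devices, $N$ relays, and one AP, each with one antenna and perfect channel knowledge. The devices hold uncorrelated symbols $s_k$ with zero mean and unit variance. The AP estimates $\sum_k\rho_ks_k$, where $\rho_k>0$. The device-AP, device-relay, and relay-AP channels are $h_k\neq0$, $g_{k,n}$, and $f_n$. All receiver noises are independent and $\mathcal{CN}(0,\sigma^2)$.

In phase $i\in\{1,2\}$, device $k$ sends $a_{k,i}s_k$, where $|a_{k,i}|^2\le P_0$. Relay $n$ listens in the first phase. In the second phase it forwards its observation with gain $b_n$ and power at most $P_r$. The AP adds its two observations with coefficients $c_1$ and $c_2$. The resulting MSE is
\begin{equation}\label{eq:mse}
\sum_k\Big|\Big(c_1h_k+c_2\sum_nf_nb_ng_{k,n}\Big)a_{k,1}+c_2h_ka_{k,2}-\rho_k\Big|^2
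+\sigma^2\Big(|c_1|^2+|c_2|^2+\sum_n|c_2f_nb_n|^2\Big).
\end{equation}
Let $\bar e$ be its global minimum under the power constraints. We use the normalized quantities
\begin{equation}
H_k=\frac{\sqrt{P_0}\,h_k}{\sigma},\qquad G_{k,n}=\frac{\sqrt{P_0}\,g_{k,n}}{\sigma},\qquad R_n=\frac{P_r|f_n|^2}{\sigma^2},\qquad r_k=K\rho_k .
\end{equation}
Let $\bH=(H_k)$ and $\mathbf r=(r_k)$, and let $\bG=(G_{k,n})$ have rows $\bG_k^T$. Put $\RS=\sum_nR_n$ and $R_{\max}=\max_nR_n$. All probabilistic statements assume the following for a constant $\kappa\ge1$.
\begin{itemize}
\item[(A1)] The channels $H_k\sim\mathcal{CN}(0,\beta_k)$ and $G_{k,n}\sim\mathcal{CN}(0,\beta_{k,n})$ are independent, and $r_k,\beta_k,\beta_{k,n}\in[1/\kappa,\kappa]$.
\item[(A2)] The SNRs $R_n$ are deterministic, with $\RS\ge N/\kappa$ and $N\sum_nR_n^2\le\kappa\RS^2$.
\end{itemize}
Thus the average relay-AP SNR may be arbitrarily large, but the relative spread of these SNRs is bounded. Independently fading relay-AP links are covered by conditioning on realizations that satisfy (A2).

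\subsection{Preliminaries on Aggregation Without Relays}
The benchmark in \cite{lin} gives each device the power $2P_0$ and inverts every channel. Its MSE is
\begin{equation}
\bar e_{\text{no-relay}}=\frac{\sigma^2}{2P_0}\max_k\frac{\rho_k^2}{|h_k|^2}.
\end{equation}
This value is optimal only when exact alignment is imposed. To obtain the unrestricted optimum $e_0$ of \cite{cao,liu}, fix the receive scalar $c$ and put $y=2K^2\sigma^2|c|^2$. The smallest normalized misalignment of device $k$ is then $w_k(y)=(r_k-\sqrt y\,|H_k|)_+$. Hence
\begin{equation}\label{eq:J0}
J_0\triangleq K^2e_0=\min_{y\ge0}\Big\{W(y)+\frac y2\Big\},\qquad W(y)\triangleq\sum_kw_k(y)^2 .
\end{equation}
The objective is convex in $\sqrt y$. Its derivative with respect to $\sqrt y$ is negative at zero and positive at the channel-inversion point $\sqrt y=\max_kr_k/|H_k|$. Consequently, the minimizer $y_0$ is positive, some $w_k(y_0)$ is positive, and $e_0<\bar e_{\text{no-relay}}$.

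We call the devices in $\cS(y)=\{k:w_k(y)>0\}$ \emph{stragglers}, and define $\Lambda=\sum_kr_k^4/(6\beta_k)$, so that $\Lambda\asymp K$.

\begin{lemma}\label{lem:direct}
If $y\to\infty$ and $K/y\to\infty$, then $W(y)\simeq\Lambda/y$ and, w.h.p., $|\cS(y)|\asymp K/y$. Moreover, $J_0\simeq\sqrt{2\Lambda}$ as $K\to\infty$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:direct}.
\end{IEEEproof}

\subsection{Problem Formulation}
Put $u_n=K\sigma c_2f_nb_n$. From now on, $a_{k,i}$ and $c_i$ denote the rescaled variables $a_{k,i}/\sqrt{P_0}$ and $K\sigma c_i$. With
\[
\theta_k=c_1H_k+\bu^T\bG_k,\qquad d_k=r_k-\theta_ka_{k,1}-c_2H_ka_{k,2},
\]
the minimization of \eqref{eq:mse} becomes
\begin{subequations}\label{eq:P}
\begin{align}
J\triangleq K^2\bar e=\min\quad&\sum_k|d_k|^2+|c_1|^2+|c_2|^2+\|\bu\|^2\\
\text{s.t.}\quad&|a_{k,1}|\le1,\quad|a_{k,2}|\le1,\quad\forall k,\\
&|u_n|^2\Big(1+\sum_k|G_{k,n}a_{k,1}|^2\Big)\le R_n|c_2|^2,\quad\forall n.\label{eq:load}
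\end{align}
\end{subequations}
The minimum is attained, and it is non-increasing in every $R_n$. We call the left side of \eqref{eq:load} the \emph{load} of relay $n$. Our goal is to determine the \emph{relaying gain}
\[
\gamma\triangleq e_0/\bar e=J_0/J .
\]
The answer involves an effective SNR $\Gamma$ and a saturation level $\Gs$:
\begin{equation}\label{eq:Gamma}
\Gamma=\max\Big\{R_{\max},\frac{\RS}{L}\Big\},\qquad
L=\frac12\ln\Big(1+\min\Big\{\RS^2,\frac{K\RS}{N^2}\Big\}\Big),
\end{equation}
\begin{equation}
\Gs=K^{1/3}+N\ln\Big(1+\frac KN\Big)+\frac{N^2}{K}.
\end{equation}
We call a sequence of systems \emph{power-limited} if it satisfies one of the following conditions.
\begin{itemize}
\item[(P1)] $N/K\to0$, $\RS\to\infty$, and $\Gamma/\Gs\to0$.
\item[(P2)] $K\to\infty$ while $N$ and $\{R_n\}$ are fixed, and $R_{\max}\ge R_0(N,\kappa)$.
\end{itemize}
The constant $R_0(N,\kappa)\ge e^N$ is chosen in Appendix \ref{app:main}. Under (P2), we eventually have $L\ge N$, and hence $\Gamma=R_{\max}$.

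\section{Transceiver Design for MSE Minimization}\label{sec:design}
In this section, we construct a feasible point of \eqref{eq:P}. As in \cite{lin,tang}, we discard the first observation at the AP and combine direct and relayed signals in the second phase. The relays carry only the part of each weight that the direct link cannot supply. Define
\begin{equation}\label{eq:scales}
x=\sqrt{\frac{\Lambda}{1+\Gamma}},\qquad m=\frac Kx,\qquad D=x+N\ln\frac mN,\qquad
J^\star=2\sqrt\Lambda\big(\sqrt{1+\Gamma}-\sqrt\Gamma\big).
\end{equation}
Note that $x\le J^\star\le2x$ and $m\asymp\Gamma x$.

\subsection{Choosing the Device and Receive Scalars}
For $\bu\neq\mathbf0$, define
\begin{equation}
v_k^2=\sum_n\beta_{k,n}|u_n|^2,\qquad p_{k,n}=\frac{\beta_{k,n}|u_n|^2}{v_k^2},\qquad Z_k=\frac{\bu^T\bG_k}{v_k}.
\end{equation}
For fixed $\bu$, we have $Z_k\sim\mathcal{CN}(0,1)$, and Gaussian regression gives
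\begin{equation}\label{eq:reg}
u_nG_{k,n}/v_k=p_{k,n}Z_k+Y_{k,n},\qquad Y_{k,n}\sim\mathcal{CN}\big(0,p_{k,n}(1-p_{k,n})\big),
\end{equation}
where the vector $(Y_{k,n})_n$ is independent of $Z_k$.

Fix $\epsilon\in(0,1)$. Let $y=(1+\epsilon)x$, $w_k=w_k(y)$, $W=W(y)$, and $\vartheta=\sqrt{\Gamma/(1+\Gamma)}$. Using truncated channel inversion \cite{zhu} on the relayed path, we set
\begin{equation}\label{eq:design}
c_1=0,\quad c_2=\sqrt y,\quad a_{k,2}=\frac{r_k-w_k}{c_2H_k},\quad
a_{k,1}=\frac{\vartheta w_k}{\bu^T\bG_k}\ind\{|Z_k|^2\ge\tau\},\quad\|\bu\|^2=\frac{\kappa^3}{\tau}.
\end{equation}
The threshold is $\tau=(D/m)\max\{\sqrt{\Gamma/D},1/L\}$ under (P1) and $\tau=K^{-1/4}$ under (P2). Since $v_k^2\tau\ge\kappa^2\ge w_k^2$, the device constraints hold. The objective is at most
\begin{equation}\label{eq:obj}
y+(1-\vartheta)^2W+\frac{\kappa^3}{\tau}+\sum_kw_k^2\,\ind\{|Z_k|^2<\tau\}.
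\end{equation}

\subsection{Choosing the Relay Scalars}
If $\Gamma=R_{\max}$, we support $\bu$ on one relay with the largest SNR. Otherwise, we choose the magnitudes $|u_n|$ so that
\begin{equation}\label{eq:balance}
\sum_kw_k^2\,p_{k,n}=W\pi_n,\qquad\pi_n\triangleq R_n/\RS,\qquad\forall n.
\end{equation}
This is possible by Sinkhorn's theorem \cite{sinkhorn}: the rows and columns of a positive matrix can be rescaled to have any prescribed positive sums with equal totals. Apply it to $(\beta_{k,n})$, restricted to $k\in\cS(y)$ and $R_n>0$, with row sums $w_k^2$ and column sums $W\pi_n$. Take $|u_n|^2$ proportional to the column factors, and $u_n=0$ if $R_n=0$. The rescaled matrix then has entries $w_k^2p_{k,n}$.

When $D\le2x$, the phases of $\bu$ are zero. When $D>2x$, we choose them so that no straggler is truncated and \eqref{eq:load} holds. The existence of such phases is part of the proof of the next result.

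\begin{proposition}\label{prop:ach}
Under (P1) or (P2), $J\le(1+2\epsilon)J^\star$ w.h.p. The same bound holds as $K\to\infty$ for any fixed $N$ and $\{R_n\}$ if $\Gamma$ is replaced by $R_{\max}$ in \eqref{eq:scales}.
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:ach}.
\end{IEEEproof}

\section{Performance Analysis for an Arbitrary Number of Relays}
We first recall the result to be improved. Let $N=1$, $\rho_k=1/K$, and $\delta=\min_k|H_k|^2/\min_k|G_{k,1}|^2$. Then \cite[Theorem 4.1]{lin} states that $\bar e\le\bar e_{\text{no-relay}}$ if
\begin{equation}\label{eq:old}
\delta\le1\qquad\text{and}\qquad R_1\ge\frac{K\min_k|H_k|^2+\delta}{(1+\sqrt{2-2\delta})^2}.
\end{equation}
None of these hypotheses is needed for that conclusion.

\begin{proposition}\label{prop:det}
For all $K$, $N$, weights, and channel realizations, $\bar e\le e_0<\bar e_{\text{no-relay}}$. If $R_n>0$, then $\bar e<e_0$ unless the $n$-th column of $\bG$ lies in a hyperplane determined by $\bH$ and $\mathbf r$. Moreover,
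\begin{equation}\label{eq:spectral}
J\ge\frac{\|\mathbf r\|^2}{1+\|\bH\|^2+\|[\bH\ \bG]\|^2}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Take $c_1=c_2=\sqrt{y_0}/2$ and $a_{k,1}=a_{k,2}=a_k\triangleq(r_k-w_k(y_0))/(\sqrt{y_0}H_k)$, and use only relay $n$. The objective equals $J_0-2\operatorname{Re}(u_n\zeta_n)+B_n|u_n|^2$, where $\zeta_n=\sum_kw_k(y_0)a_kG_{k,n}$ and $B_n=1+\sum_k|a_kG_{k,n}|^2$. The relay constraint reads $B_n|u_n|^2\le R_ny_0/4$. Choosing $u_n\zeta_n\ge0$ and $B_n|u_n|^2=\min\{|\zeta_n|^2/B_n,R_ny_0/4\}$ gives
\[
J\le J_0-\min\{|\zeta_n|^2/B_n,\;R_ny_0/4\}.
\]
Some $w_k(y_0)a_k$ is nonzero, so $\zeta_n=0$ defines a hyperplane. Finally, every feasible point satisfies
\[
\|\mathbf r\|\le\|(d_k)_k\|+\|\bH\|\,|c_2|+\|[\bH\ \bG]\|\sqrt{|c_1|^2+\|\bu\|^2},
\]
and the Cauchy--Schwarz inequality gives \eqref{eq:spectral}.
\end{IEEEproof}

Exceptional channels do exist. Let $N=1$, $K\ge2$, $r_k=1$, $H_k=H$, and $G_{k,1}=Ge^{2\pi ik/K}$ with $|G|\le|H|$. Then both $J_0$ and the bound \eqref{eq:spectral} equal $K/(1+2K|H|^2)$, for every relay power. Also, the minimum of \eqref{eq:P} with $\bu=\mathbf0$ is exactly $J_0$, as one sees by taking $y=(|c_1|+|c_2|)^2$ in \eqref{eq:J0}. Thus $\gamma$ measures the effect of the relays and not that of the second time slot. Our main theorem determines this effect.

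\begin{theorem}\label{thm:main}
Assume (A1) and (A2).
\begin{enumerate}
\item[(i)] Under (P1) or (P2),
\begin{equation}\label{eq:sharp}
\bar e\simeq\frac{2\sqrt\Lambda}{K^2}\big(\sqrt{1+\Gamma}-\sqrt\Gamma\big),\qquad
\gamma\simeq\frac{\sqrt\Gamma+\sqrt{1+\Gamma}}{\sqrt2}.
\end{equation}
\item[(ii)] For every $\epsilon>0$, there is a constant $C=C(\kappa,\epsilon)$ such that, for all $K,N\ge1$ and all system parameters,
\begin{equation}\label{eq:order}
\Prob\Big(\frac1C\le\frac{\gamma^2}{\min\{\Gamma,\Gs\}}\le C\Big)\ge1-\epsilon.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:main}.
\end{IEEEproof}

Consider first one relay with SNR $R$, which is the setting of \cite[Theorem 4.1]{lin}. For every fixed $R$, Proposition \ref{prop:ach} guarantees a limiting gain of at least $(\sqrt R+\sqrt{1+R})/\sqrt2$. This exceeds one for $R>1/8$, and it is about $6.6$ dB at $R=10$. Part (i) shows that it is the exact limit once $R\ge R_0(1,\kappa)$. These statements hold even if the device-relay links are weaker than the direct links by any constant factor. In comparison, if $\beta_k=\beta$ and $\beta_{k,1}=\beta'$, the condition $\delta\le1$ in \eqref{eq:old} holds with probability only $\beta'/(\beta+\beta')$, for every $K$. Our benchmark is also stronger. Since $\min_k|H_k|^2/r_k^2$ is exponential with a rate of order $K$, we have $\bar e_{\text{no-relay}}/e_0=\Theta_P(\sqrt K)$.

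Next, consider $N$ relays with a common fixed SNR $R$. Part (ii) reduces to one formula for all network sizes:
\begin{equation}
\gamma^2=\Theta_P\bigg(\frac{N}{\ln(1+\min\{N,K/N\})}\bigg).
\end{equation}
If $N\to\infty$ and $N/K\to0$, then (P1) holds, and part (i) supplies the constant:
\begin{equation}\label{eq:many}
\gamma^2\simeq\frac{2NR}{\ln\min\{N,\sqrt{K/N}\}}.
\end{equation}
Hence the error falls as $N^{-1/2}$, up to a logarithm, until there are as many relays as devices. From then on it falls as $N^{-1}$, the rate known for a large co-located receive array \cite{zhai}.

The quantity $L$ can be read as the price of cooperation. A relay spends power on a device's signal even when the copies forwarded by different relays nearly cancel at the AP. Inverting such fades multiplies the load by about $L$. A single relay suffers no such cancellation, which explains the maximum in \eqref{eq:Gamma}. The deepest fades can be handled either by dropping devices or by adjusting the relay phases. These two options give the two terms of the minimum in \eqref{eq:many}, which meet at $N=K^{1/3}$.

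The theorem has three consequences for deployment. First, in the power-limited regime, the leading term of the gain depends on the relay-AP links and not on the device-relay path losses. Second, selecting one relay is asymptotically optimal in this regime whenever $R_{\max}\ge\RS/L$. For identical relays, this means $N\le L$. Third, no amount of relay power raises $\gamma^2$ above the order $\Gs$. For example, one relay can reduce the MSE from order $K^{-3/2}$ to order $K^{-5/3}$, but no further.

\begin{remark}
The value of $R_0$ produced by our proof is very large. Some threshold is necessary, because $\gamma\ge1$ rules out the single-relay formula for $R<1/8$. When $N$ and the SNRs are fixed and $R_{\max}<R_0$, we determine the gain only up to a constant factor. The proof under (P1) also neglects relative terms such as $(\ln L)/L$, so convergence may be slow.
\end{remark}

\section{Conclusions}
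We determined how much the cooperative protocol of \cite{lin} gains over optimal relay-free aggregation. The gain exceeds one for almost all channels. Under (A1) and (A2), its square has order $\min\{\Gamma,\Gs\}$, and its exact leading term in the power-limited regime is \eqref{eq:sharp}. Several questions remain. We do not know the exact constants at small fixed SNR or in saturation. The relay phases used when $D>2x$ are shown to exist, but we have no efficient algorithm to find them. Finally, correlated model updates and path losses whose spread grows with the network require a separate analysis.

\appendices
\section{Proof of Lemma \ref{lem:direct}}\label{app:direct}
Uniformly in $k$ and $s\in[0,\kappa]$, the density of $\sqrt y|H_k|$ at $s$ is $(1+o(1))2s/(y\beta_k)$. Hence $\Prob(k\in\cS(y))\simeq r_k^2/(y\beta_k)$ and $\E\,w_k(y)^2\simeq r_k^4/(6y\beta_k)$. Both $|\cS(y)|$ and $W(y)$ are sums of independent, bounded, nonnegative variables with diverging total mean. Their variances are therefore at most a constant times their means, and Chebyshev's inequality proves the first two claims.

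The choice $y=\sqrt{2\Lambda}$ gives $J_0\le(1+o_P(1))\sqrt{2\Lambda}$, so $y_0\le2J_0\le3\sqrt\Lambda$ w.h.p. Fix $\eta>0$, and round $y_0$ up to a positive multiple $\hat y$ of $\eta\sqrt\Lambda$. Only a bounded number of multiples can occur, and $W$ is non-increasing. Thus
\[
J_0\ge(1-o_P(1))\Lambda/\hat y+\hat y/2-\eta\sqrt\Lambda\ge(\sqrt2-\eta-o_P(1))\sqrt\Lambda .
\]
Letting $\eta\to0$ completes the proof.

\section{Proof of Proposition \ref{prop:ach}}\label{app:ach}
We use two standard facts here and in Appendix \ref{app:main}.
\begin{itemize}
\item[(F1)] (Anderson's inequality \cite{anderson}.) If $\mathbf Y$ is a centered Gaussian vector, then $\Prob(\|\mathbf Y+\mathbf a\|\le t)\le\Prob(\|\mathbf Y\|\le t)$ for all $\mathbf a$ and $t$.
\item[(F2)] If a probability vector $(p_n)_{n\le N}$ has $\sum_np_n^2\le b/N$, then at least $N/(4b)$ of its entries are at least $1/(2N)$. Indeed, these entries sum to at least $1/2$, and the Cauchy--Schwarz inequality applies.
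\end{itemize}

\subsection{Relations Between the Scales}
We first show that (P1) implies
\begin{equation}\label{eq:rel}
L,\ \Gamma,\ x,\ m/N\to\infty,\qquad\ln(m/D)\simeq L,\qquad\Gamma=o(D).
\end{equation}
Let $q=\sqrt{K\RS}/N$. By (A2), $q\ge\sqrt{K/(\kappa N)}\to\infty$, so $L=\ln\min\{\RS,q\}+o(1)\to\infty$. We have $\RS/L\le\Gamma\le\RS$, $m/x\asymp\Gamma$, and $m/N\asymp q\sqrt{\Gamma/\RS}$. Therefore $\ln(m/x)\simeq\ln\RS$ and $\ln(m/N)\simeq\ln q$. It follows that
\[
\ln\frac mD=\min\Big\{\ln\frac mx,\ \ln\frac mN-\ln\ln\frac mN\Big\}+O(1)\simeq L.
\]
Since $\Gamma=o(\Gs)=o(K)$, we have $x\to\infty$. Next, $K^{1/3}\asymp(\Gamma x^2)^{1/3}\le\Gamma+x$ and $\ln(K/N)=O(\ln q)$, so $\Gs=O(\Gamma+D)$. Together with $\Gamma=o(\Gs)$, this gives $\Gamma=o(D)$ and proves \eqref{eq:rel}. The definition of $\tau$ now yields
\begin{equation}\label{eq:tau}
1/\tau=o(x),\qquad m\tau=o(D),\qquad m\tau L\ge D,\qquad\ln(1/\tau)\simeq L.
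\end{equation}

We also have $K\asymp\Gamma x^2=o(D^3)$. Thus $D>2x$ eventually implies $N\ge K^{1/3}/\ln K$. On the other hand, $\Gamma=R_{\max}$ implies $\RS/L\le R_{\max}\le\RS\sqrt{\kappa/N}$. In that case $N\le\kappa L^2=O(\ln^2K)$, and hence eventually $D\le2x$.

\subsection{A Second-Moment Estimate}
To find the relay phases, we compare the channel law with one in which good phases have been planted. This technique comes from random constraint satisfaction \cite{achlioptas}. Second-moment and contiguity arguments for symmetric perceptrons, which have similar constraints, appear in \cite{aubin,abbe}.

\begin{lemma}\label{lem:plant}
Fix a set $\cS$ of devices and magnitudes $|u_n|$ such that $\sum_np_{k,n}^2\le b/N$ for all $k\in\cS$, where $b\ge1$ is constant. Let the phases $\bm\phi$ of $\bu$ be independent and uniform, and define
\[
Q(\bG)=e^{|\cS|\tau}\,\Prob_{\bm\phi}\big(|Z_k|^2\ge\tau\text{ for all }k\in\cS\big).
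\]
If $N\to\infty$, $\tau\to0$, and $|\cS|\tau=o(N\ln(1/\tau))$, then $\E|Q-1|\to0$.
\end{lemma}
\begin{IEEEproof}
Since $\E Q=1$, it suffices to prove $\E Q^2\le1+o(1)$. For two phase vectors $\bm\phi$ and $\bm\phi'$, the variables $Z_k$ and $Z_k'$ have correlation $q_k=\sum_np_{k,n}e^{i(\phi_n-\phi_n')}$. Put $V_k=-\ln(1-|q_k|^2)$ and $\tau'=1-e^{-\tau}\le\tau$. Conditioning on $Z_k$ and using (F1) gives
\[
\Prob(|Z_k|^2<\tau,\,|Z'_k|^2<\tau)\le\tau'\big(1-\exp(-\tau e^{V_k})\big)\le\min\{\tau',\tau'^2e^{V_k}\}.
\]
The covariance of these two events, which equals that of their complements, is therefore at most
\[
\min\{\tau,\tau^2(e^{V_k}-1)\}\le\tau V_k/\ln(1+1/\tau),
\]
where we used the convexity of $e^v$ on $[0,\ln(1+1/\tau)]$. Once $e^{2\tau}\le2$, independence across devices and H\"older's inequality give
\begin{equation}\label{eq:second}
\E Q^2\le\E\exp\Big(\frac{2\tau}{\ln(1/\tau)}\sum_{k\in\cS}V_k\Big)\le\max_{k\in\cS}\E\,e^{\epsilon'NV_k},\qquad
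\epsilon'=\frac{2|\cS|\tau}{N\ln(1/\tau)}\to0.
\end{equation}

We claim that $\Prob(V_k\ge v)\le4e^{-\alpha Nv}$ for all $v\ge0$ and large $N$, where $\alpha=\alpha(b)>0$. Hoeffding's inequality for the real and imaginary parts of $q_k$ gives $\Prob(|q_k|^2\ge s)\le4e^{-Ns/(4b)}$. Since $1-e^{-v}\ge v/(1+v)$, this proves the claim for $v\le40b$.

For $v>40b$, use (F2) to form $M\ge N/(10b)$ disjoint pairs of indices with $p_{k,n}\ge1/(2N)$. The sum of the two phase factors in pair $j$ has modulus $2\cos(\pi U_j/2)\le2(1-U_j^2)$, where the $U_j$ are independent and uniform on $[0,1]$. Separate the mass $1/(2N)$ from each paired term of $q_k$. The triangle inequality then gives $1-|q_k|^2\ge1-|q_k|\ge N^{-1}\sum_jU_j^2$. By Markov's inequality,
\[
\Prob(V_k\ge v)\le e^N\big(\E\exp(-e^vU_1^2)\big)^M\le e^{N-Mv/2}\le e^{-Nv/(40b)}.
\]
This proves the claim. Integrating the tail bounds \eqref{eq:second} by $1+4\epsilon'/(\alpha-\epsilon')$, which tends to one.
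\end{IEEEproof}

\subsection{Error and Feasibility}
Condition on $\bH$. By Lemma \ref{lem:direct}, we may assume that $W\simeq(1+\Gamma)x/(1+\epsilon)$ and $|\cS(y)|\asymp m$. The identity $x+(1-\vartheta)^2(1+\Gamma)x=J^\star$ shows that the first three terms of \eqref{eq:obj} sum to at most $(1+\epsilon+o(1))J^\star$. It remains to show that the last term is $o_P(x)$ and that \eqref{eq:load} holds w.h.p. By passing to subsequences, we need only consider three cases.

\emph{Case 1: $\Gamma=R_{\max}$.} The last term of \eqref{eq:obj} has mean at most $W\tau=o(x)$. Under (P1), this follows from \eqref{eq:tau} and $D\le2x$. Under (P2), it follows from $W\asymp x$. The load of the selected relay is at most
\[
\|\bu\|^2+\vartheta^2W=o(x)+(1+o(1))\Gamma x/(1+\epsilon)\le R_{\max}\,y.
\]
This argument does not use the size of $R_0$, so it also proves the second assertion of the proposition.

\emph{Case 2: $\Gamma>R_{\max}$ and $D\le2x$.} Here (P1) holds and $\Gamma=\RS/L$. The vector $\bu$ does not depend on $\bG$, so the last term of \eqref{eq:obj} again has mean $o(x)$. Every $p_{k,n}$ is within a factor $\kappa^2$ of $|u_n|^2/\|\bu\|^2$. Hence \eqref{eq:balance} implies
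\begin{equation}\label{eq:flat}
|u_n|^2\le\kappa^2\pi_n\|\bu\|^2,\qquad p_{k,n}\le\kappa^4\pi_n.
\end{equation}
Consider a relay with $R_n>0$. By \eqref{eq:reg}, \eqref{eq:balance}, and the triangle inequality, its load is at most
\[
|u_n|^2+\Big(\sqrt{W\pi_n}+\sqrt{X_n}\Big)^2,\qquad
X_n=\sum_kw_k^2\frac{|Y_{k,n}|^2}{|Z_k|^2}\ind\{|Z_k|^2\ge\tau\}.
\]
The summands of $X_n$ are independent. Given $Z_k$, the $k$-th summand is exponential with a mean $\mu_k\le\kappa^6\pi_n/\tau$, possibly zero. Moreover,
\begin{equation}\label{eq:ell}
\sum_k\E\mu_k\le W\pi_n\ell,\qquad\ell\triangleq e^\tau\int_\tau^\infty\frac{e^{-s}}s\,ds\simeq L.
\end{equation}
Put $\eta=\epsilon/(2+\epsilon)$ and $t=\eta\tau/(\kappa^6\pi_n)$. Since $(1-t\mu_k)^{-1}\le1+t\mu_k/(1-\eta)$, we have $\E e^{tX_n}\le\exp(tW\pi_n\ell/(1-\eta))$. As $1+\epsilon=(1+\eta)/(1-\eta)$, Markov's inequality yields
\[
\Prob\big(X_n>(1+\epsilon)W\pi_n\ell\big)\le\exp(-\eta^2\tau W\ell/\kappa^6).
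\]
By \eqref{eq:tau}, $\tau W\ell$ is at least a constant times $D$, and $D\ge x+N$. A union bound therefore shows that, w.h.p., the load of every relay $n$ is at most
\[
o(x)\pi_n+(1+\epsilon+o(1))WL\pi_n=(1+o(1))R_nx\le R_ny.
\]

\emph{Case 3: $\Gamma>R_{\max}$ and $D>2x$.} Now $N\to\infty$ and $D\le2N\ln(m/N)$. Thus $\ln(1/\tau)\ge\ln(m/D)\simeq\ln(m/N)$, and \eqref{eq:tau} gives $m\tau=o(N\ln(1/\tau))$. By \eqref{eq:flat} and (A2), Lemma \ref{lem:plant} applies to $\cS(y)$ with $b=\kappa^9$.

Define the planted law by drawing uniform phases and then drawing $\bG$ conditioned on $|Z_k|^2\ge\tau$ for all $k\in\cS(y)$. Given the phases, the devices remain independent, and $|Z_k|^2-\tau$ is a unit exponential for every straggler. The variables $Y_{k,n}$ keep their law and remain independent of $Z_k$. Hence \eqref{eq:ell} and the load estimate of Case 2 still hold, while the last term of \eqref{eq:obj} vanishes. Under the planted law, suitable phases therefore exist w.h.p. The planted marginal of $\bG$ has density $Q$ with respect to the true law. Since $\E|Q-1|\to0$, suitable phases also exist w.h.p.\ under the true law.

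\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\subsection{Bounds That Hold for All Beamformers}
An optimal beamformer depends on $\bG$, so we need estimates that are uniform in $\bu$. The next lemma is a weighted form of a standard relative deviation bound. Its proof uses offset symmetrization \cite{liang}.

\begin{lemma}\label{lem:uniform}
Let $P_1,\dots,P_M$ be independent random real polynomials of degree at most two in $\bm\xi\in\mathbb R^\nu$, where $\nu\le M$. Fix $B>0$, $\eta\in(0,1/2)$, and weights $\omega_j\in[0,B]$. Let $F(\bm\xi)=\sum_j\omega_j\ind\{P_j(\bm\xi)>0\}$. Then
\[
F(\bm\xi)\ge(1-2\eta)\E F(\bm\xi)-O_P\big(\nu\ln(eM/\nu)\big)\qquad\text{for all }\bm\xi,
\]
where the error term does not depend on $\bm\xi$.
\end{lemma}
\begin{IEEEproof}
Any $M$ real polynomials of degree at most two in $\nu\le M$ variables have at most $(16eM/\nu)^\nu$ sign patterns. This is Warren's bound in the form of \cite[Corollary 2.1]{goldberg}. Write $F_j$ for the summands of $F$, and adjoin the zero function to the class so that all suprema below are nonnegative. Let $F_j'$ be independent copies and $\varepsilon_j$ independent uniform signs. Jensen's inequality and the symmetry of $(F_j,F_j')$ give
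\begin{align*}
\E\sup\big[(1-\eta)\E F-(1+\eta)F\big]
&\le\E\sup\sum_j\big[\varepsilon_j(F_j'-F_j)-\eta(F_j'+F_j)\big]\\
&\le2\,\E\sup\sum_j(\varepsilon_j-\eta)F_j.
\end{align*}
Condition on the polynomials, and put $t=2\eta/B$. For each sign pattern,
\[
\E\exp\Big(t\sum_j(\varepsilon_j-\eta)F_j\Big)\le\exp\Big(\sum_j\big(t^2F_j^2/2-t\eta F_j\big)\Big)\le1.
\]
Summing over the patterns and applying Jensen's inequality bounds the preceding expectation by $(B/\eta)\ln(1+(16eM/\nu)^\nu)$. Markov's inequality and $(1-\eta)/(1+\eta)\ge1-2\eta$ complete the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:norm}
Suppose that $z\to\infty$ and $K/(zN)\to\infty$. There is a constant $C_1=C_1(\kappa)$ such that, w.h.p., all feasible points of \eqref{eq:P} with objective at most $z$ satisfy
\begin{equation}\label{eq:norm}
\frac{K}{z(1+\|\bu\|^2)}\le C_1z+O_P\Big(N\ln\frac K{zN}\Big),
\end{equation}
with a common error term.
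\end{lemma}
\begin{IEEEproof}
For $k\in\cS(8z)$, we have $(|c_1|+|c_2|)|H_k|\le\sqrt{2z}|H_k|\le r_k/2$. If also $|\bu^T\bG_k|<r_k/4$, then $|d_k|\ge1/(4\kappa)$. At most $16\kappa^2z$ devices can satisfy both conditions. For fixed $\bu$, the second condition has probability at least $1/(1+16\kappa^3\|\bu\|^2)$, because $1-e^{-s}\ge s/(1+s)$. Condition on $\bH$, and recall that $|\cS(8z)|\asymp K/z$ w.h.p. Lemma \ref{lem:uniform}, applied to $r_k^2/16-|\bu^T\bG_k|^2$ with unit weights, $\nu=2N$, and $\eta=1/4$, gives \eqref{eq:norm}.
\end{IEEEproof}

\subsection{Proof of Part (i)}
By Proposition \ref{prop:ach} and Lemma \ref{lem:direct}, it suffices to prove $J\ge(1-o_P(1))J^\star$. We may assume $J\le J^\star\le2x$, and we consider an optimal point. Apply Lemma \ref{lem:norm} with $z=2x$. Under (P1), we have $m/D\to\infty$, so $\|\bu\|\ge U$ w.h.p.\ for some deterministic $U\to\infty$. Under (P2), the error term in \eqref{eq:norm} is $o_P(x)$ and $K/x^2\ge6\Gamma/\kappa^5$. Thus $\|\bu\|\ge U\triangleq1$ w.h.p., provided that $R_0$ is large enough.

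\emph{Step 1: Reduction to one power constraint.} Let $n^*$ maximize $|u_n|$. Call $\bu$ \emph{concentrated} if (P2) holds or if $|u_{n^*}|^2>L^{-1/4}\|\bu\|^2$. Define
\[
A_k=\begin{cases}|u_{n^*}G_{k,n^*}|^2,&\text{if $\bu$ is concentrated},\\[2pt]
L^{-1}\sum_n|u_nG_{k,n}|^2,&\text{otherwise},\end{cases}
\qquad T_k=\frac{A_k}{|\theta_k|^2},
\]
with $T_k=\infty$ if $\theta_k=0$. Using the constraint of relay $n^*$ in the first case and the sum of all relay constraints in the second, we obtain
\begin{equation}\label{eq:one}
\sum_kA_k|a_{k,1}|^2\le\Gamma|c_2|^2.
\end{equation}
Let $\lambda=\sqrt{1+1/\Gamma}-1\le1/(2\Gamma)$ and $\Phi(t)=\lambda t/(1+\lambda t)$, with $\Phi(\infty)=1$. Direct substitution shows that
\begin{equation}\label{eq:ident}
(1-\lambda\Gamma)x=\Phi(1)\Lambda/x=J^\star/2.
\end{equation}
Fix $\eta$ such that $1/\eta\ge4$ is an even integer. Let $\hat y$ be the smallest multiple of $\eta x$ in $[x/2,2x]$ that is at least $|c_2|^2$, and now write $w_k=w_k(\hat y)$. Then $|d_k|\ge(w_k-|\theta_ka_{k,1}|)_+$. Minimizing over $|a_{k,1}|\ge0$, as in the regularized inversion of \cite{wang}, gives $|d_k|^2+\lambda A_k|a_{k,1}|^2\ge w_k^2\Phi(T_k)$. Together with \eqref{eq:one}, this yields
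\begin{equation}\label{eq:dual}
J\ge(1-\lambda\Gamma)|c_2|^2+\sum_kw_k^2\,\Phi(T_k).
\end{equation}

Put $\bar T=m/(DL)$ under (P1) and $\bar T=\infty$ under (P2). Condition on $\bH$. In the next two steps, we prove that
\begin{equation}\label{eq:key}
\E\,\Phi(\min\{T_k,\bar T\})\ge(1-o(1))\Phi(1),
\end{equation}
uniformly over $k\in\cS(x/2)$ and \emph{deterministic} $(c_1,\bu)$ with $|c_1|^2\le2x$ and $\|\bu\|\ge U$. For these parameters, $|c_1H_k|\le2\kappa$.

\emph{Step 2: Proof of \eqref{eq:key} under (P1).} By \eqref{eq:rel}, $\ln\bar T\simeq L$ and $\lambda\bar T=O(x/(DL))\to0$. It therefore suffices to show that $\E\min\{T_k,\bar T\}\ge1-o(1)$.

Let $s=c_1H_k/v_k$, so that $|s|\le2\kappa^{3/2}/U\to0$. The variable $\chi=|Z_k+s|^2=|\theta_k|^2/v_k^2$ has density $e^{-t-|s|^2}I_0(2|s|\sqrt t)\ge e^{-t-|s|^2}$, where $I_0$ is the modified Bessel function. For a set $\mathcal A$ of relays, put
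\[
B=\sum_{n\in\mathcal A}|p_{k,n}Z_k+Y_{k,n}|^2,\qquad B_0=\sum_{n\in\mathcal A}|Y_{k,n}|^2,\qquad
b=\E B_0=\sum_{n\in\mathcal A}p_{k,n}(1-p_{k,n})\le1.
\]
Minkowski's inequality gives $\E B_0^2\le2b^2$. By (F1),
\[
\E[\min\{B,L\}\mid Z_k]\ge\E\min\{B_0,L\}\ge b-\E B_0^2/L\ge b(1-2/L).
\]
On the event $\chi\ge L/\bar T$, we have $\min\{B/\chi,\bar T\}\ge\min\{B,L\}/\chi$. Consequently,
\begin{equation}\label{eq:log}
\E\min\{B/\chi,\bar T\}\ge b\Big(1-\frac2L\Big)e^{-|s|^2}\int_{L/\bar T}^\infty\frac{e^{-t}}t\,dt=(1-o(1))\,bL.
\end{equation}

If $\bu$ is not concentrated, let $\mathcal A$ contain all relays. Then $T_k=B/(L\chi)$ and $b\ge1-\kappa^2L^{-1/4}$, so \eqref{eq:log} proves the claim. If $\bu$ is concentrated, let $\mathcal A=\{n^*\}$. Then $T_k=B/\chi$ and $p\triangleq p_{k,n^*}\ge\kappa^{-2}L^{-1/4}$. When $p\le1-L^{-1/2}$, we have $bL\ge\kappa^{-2}L^{1/4}\to\infty$, and \eqref{eq:log} again suffices. When $p>1-L^{-1/2}$, the variable $T_k=|pZ_k+Y_{k,n^*}|^2/|Z_k+s|^2$ tends to one in probability, uniformly in the parameters. This also gives the claim.

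\emph{Step 3: Proof of \eqref{eq:key} under (P2).} Write $1/T_k=|1+S/Z|^2$, where
\[
Z=\frac{G_{k,n^*}}{\sqrt{\beta_{k,n^*}}}\sim\mathcal{CN}(0,1),\qquad
S=\frac{\theta_k-u_{n^*}G_{k,n^*}}{u_{n^*}\sqrt{\beta_{k,n^*}}}.
\]
The variable $S$ is a constant plus a circular Gaussian variable, and it is independent of $Z$. Since $|u_{n^*}|^2\ge\|\bu\|^2/N$ and $\|\bu\|\ge1$, we have $\varsigma\triangleq\E|S|^2\le5\kappa^3N$. Also, $\E|S|^4\le2\varsigma^2$. If $\varsigma=0$, then $T_k=1$, so assume $\varsigma>0$. Averaging over the phase of $Z$ gives
\[
\E\,\Phi(T_k)=\lambda\,\E\,\psi(|S/Z|^2),\qquad
\psi(t)=\big((1+\lambda)^2+t(t-2+2\lambda)\big)^{-1/2},
\]
while $\Phi(1)=\lambda\psi(0)$. For $\lambda\le1/2$, the difference $\psi(t)-\psi(0)$ is nonnegative on $[0,1]$, and it is at least $-1$ everywhere.

The density of $|S/Z|^2$ is $t^{-2}\E[|S|^2e^{-|S|^2/t}]$, which is at most $\varsigma/t^2$. On $[1/2,1]$, it is at least $\varsigma\exp(-2\E|S|^4/\varsigma)\ge\varsigma e^{-4\varsigma}$, by Jensen's inequality for the law weighted by $|S|^2/\varsigma$. Hence
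\[
\E\,\psi(|S/Z|^2)-\psi(0)\ge\varsigma\Big(e^{-20\kappa^3N}\int_{1/2}^1(\psi(t)-\psi(0))\,dt-1\Big).
\]
As $\lambda\downarrow0$, the function $\psi(t)$ increases to $1/(1-t)$, so the integral diverges. Since $\lambda\le1/(2R_0)$, the right side is nonnegative for a sufficiently large $R_0(N,\kappa)$. This proves \eqref{eq:key} and fixes $R_0$.

\emph{Step 4: Passing to the optimal beamformer.} For each of the boundedly many values of $\hat y$, apply Lemma \ref{lem:uniform} with the weights $w_k^2$ to the polynomials
\[
\sum_n\mu_n|G_{k,n}|^2-|c_1H_k+\bu^T\bG_k|^2,\qquad k\in\cS(\hat y),
\]
in the $3N+2$ real variables $(\bm\mu,c_1,\bu)$. Every event $\{A_k>t|\theta_k|^2\}$ with $t>0$ corresponds to a choice of $\bm\mu$. This event implies $T_k>t$, and the two events agree almost surely for fixed parameters. Multiply the resulting inequality by $\Phi'(t)$ and integrate over $0<t<\bar T$. By \eqref{eq:key}, simultaneously for all $(c_1,\bu)$ with $|c_1|^2\le2x$ and $\|\bu\|\ge U$,
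\[
\sum_kw_k^2\Phi(T_k)\ge(1-2\eta-o(1))\Phi(1)W(\hat y)-\Phi(\bar T)\,O_P\big(N\ln(m/N)\big).
\]
The last term is $O_P(\lambda\bar TD)=O_P(x/L)$ under (P1) and $O_P(\ln K)$ under (P2). In both cases it is $o_P(x)$. Lemma \ref{lem:direct}, \eqref{eq:ident}, and \eqref{eq:dual} now give
\[
J\ge\frac{J^\star}2\Big(\frac{|c_2|^2}x+(1-2\eta)\frac x{\hat y}\Big)-o_P(x).
\]
If $\hat y=x/2$, the expression in parentheses is at least $2(1-2\eta)$. Otherwise, $|c_2|^2\ge\hat y-\eta x\ge(1-2\eta)\hat y$, and the same bound follows from $\hat y/x+x/\hat y\ge2$. Since $\eta$ is arbitrarily small, part (i) follows.

\subsection{Proof of Part (ii)}
It suffices to show that every sequence of systems has a subsequence on which $\gamma^2=\Theta_P(\min\{\Gamma,\Gs\})$. Below, $\omega\to\infty$ is any sufficiently slowly growing sequence. A nonnegative random quantity that is $O(\omega)$ w.h.p.\ for every such $\omega$ is $O_P(1)$. After passing to a subsequence, either $N/K\to0$ or $K/N$ is bounded.

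\emph{Case 1: $N/K\to0$.} Here $N=o(\Gs)$ and $\Gs=o(K)$. Put $z=\sqrt{K/(\omega\Gs)}$. Then $z\to\infty$, $z\le K^{1/3}$, and $K/(zN)\to\infty$. If $J\le z$, then $\|\bu\|^2\le z$ at an optimal point. The left side of \eqref{eq:norm} is then at least $\omega\Gs/2$, whereas the right side is $O_P(\Gs)$. Thus $J>z$ w.h.p., and
\begin{equation}\label{eq:ceiling}
\gamma^2=O_P(\Gs).
\end{equation}
On a further subsequence, one of the following holds.
\begin{itemize}
\item Condition (P1) holds. Then part (i) applies.
\item The sum $\RS$ is bounded. Then $N$ is bounded and $\Gamma\asymp1$. We know that $\gamma\ge1$. Multiplying all $R_n$ by $\omega$ cannot decrease $\gamma$, and it produces a sequence satisfying (P1) with effective SNR $O(\omega)$. Part (i) gives $\gamma^2=O(\omega)$ w.h.p.
\item The ratio $\Gamma/\Gs$ is bounded away from zero. Reduce all $R_n$ by a common factor, keeping $\RS\ge N/\kappa$. This preserves (A2) and keeps $L$ bounded away from zero, so $\Gamma=O(\RS)$ throughout. At $\RS=N/\kappa$, we have $\Gamma=O(N)=o(\Gs)$. By continuity, some factor gives $\Gamma=\Gs/\omega$, and the reduced systems satisfy (P1). Part (i) and monotonicity give $\gamma^2\ge\Gs/\omega$ w.h.p., which matches \eqref{eq:ceiling}.
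\end{itemize}

\emph{Case 2: $K/N$ is bounded.} We have $\Gs\asymp N^2/K$. The inequality $\ln(1+t)\le t$ gives $\Gamma\ge2N^2/K$. Moreover, $J_0=\Theta_P(\sqrt K)$. For $K\to\infty$ this is Lemma \ref{lem:direct}, and for bounded $K$ it follows from $J_0\le\|\mathbf r\|^2$ and \eqref{eq:spectral} with $\bG=\mathbf0$. It remains to prove $J=\Theta_P(K/N)$.

A $K\times N$ matrix with independent centered Gaussian entries of bounded variance has norm $O_P(\sqrt K+\sqrt N)$ \cite[Theorem 4.4.5]{vershynin}. Hence \eqref{eq:spectral} gives the lower bound on $J$. For the upper bound, (A2) and (F2) provide a set $\mathcal B$ of at least $N/(4\kappa)$ relays with $R_n\ge1/(2\kappa)$. We may assume that either $N\asymp K$ or $N/K\to\infty$.

Suppose that $N\asymp K$. If $K$ is bounded, then $J\le\|\mathbf r\|^2=O(1)$. If $K\to\infty$, keep only $\lfloor K/\omega\rfloor$ relays of $\mathcal B$ and reduce their SNRs to $1/(2\kappa)$. The resulting systems satisfy (A1) and (A2) with the constant $2\kappa$. They also satisfy (P1), with effective SNR of order $K/(\omega\ln\omega)$. Part (i) gives $J=O(\sqrt{\omega\ln\omega})$ w.h.p., so $J=O_P(1)$.

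Finally, suppose that $N/K\to\infty$. We use a Kashin-type representation of $\mathbf r$ (cf.\ \cite{kashin}). For a unit vector $\mathbf z\in\mathbb C^K$, the event $|\sum_k\bar z_kG_{k,n}|^2>1/\kappa$ has probability at least $1/e$. Apply Lemma \ref{lem:uniform} to these events for $n\in\mathcal B$, with $\nu=2K$ and $\eta=1/4$. Its error term is $o_P(N)$. Hence there is a constant $\alpha>0$ such that, w.h.p.,
\[
\sum_{n\in\mathcal B}\Big|\sum_k\bar z_kG_{k,n}\Big|\ge\alpha N\|\mathbf z\|\qquad\text{for all }\mathbf z\in\mathbb C^K.
\]
The left side is the support function of the compact convex set $\{\bG\bu:\|\bu\|_\infty\le1,\ u_n=0\text{ for }n\notin\mathcal B\}$. This set therefore contains the centered ball of radius $\alpha N$. Thus $\bG\bu=\mathbf r$ has a solution supported on $\mathcal B$ with $\|\bu\|_\infty^2=O(K/N^2)$. Choose
\[
a_{k,1}=1,\qquad a_{k,2}=c_1=0,\qquad|c_2|^2=2\kappa\|\bu\|_\infty^2(1+\|\bG\|^2).
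\]
This point is feasible and has no misalignment. Its objective is $|c_2|^2+\|\bu\|^2=O_P(K/N)$, which completes the proof.

\end{document}
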